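# A few links can end the arms race: fragile over-investments in a network security game with strategic attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adversary aims at the most rewarding target, agents who store confidential information have a reason to outspend each other on security. De Witte, Frasca, Overvest and Timmer found that this arms race causes over-investments on vertex-transitive networks where little information is shared, and suggested that the same holds more generally. We show that a bounded number of additional links overturns this finding. Take any network in which each agent expects to hold a bounded number of documents, and join any large enough group of agents into a clique. The required size does not depend on the number $n$ of agents. The resulting game has a unique pure equilibrium, and no other mixed equilibrium if the security cost parameter $\alpha$ exceeds 1. In this equilibrium nobody over-invests, and nobody outside the clique invests at all. If the original network is vertex-transitive, the social cost falls by a factor of order $n$, the largest order possible. We also find how many links are needed. On large vertex-transitive networks where agents expect a bounded number $D$ of documents, the threshold is $(1+o(1))\sqrt\omega/(pD)$ as the targeting cost $\omega$ grows, where $p$ is the transmission probability. Finally, for $\alpha>1$, a bounded number of links gives every vertex-transitive network a bounded price of anarchy.

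## 1 Introduction

Confidential documents rarely stay with their owners. They are passed to colleagues and partners, so that a breach of one system harms many people. It is therefore natural to regard every new channel of communication as a liability. However, a new channel also changes which systems are worth attacking, and with that the amount that everybody chooses to spend on protection.

The dependence of this spending on the attacker's behavior is well documented. Acemoglu *et al.* [1] and Bachrach *et al.* [3] showed that an agent facing a strategic adversary invests partly in order to divert the attack to others. The result can be an arms race, whose inefficiency may grow with the number of defenders [12]. De Witte, Frasca, Overvest and Timmer [7] combined this incentive with a model in which documents spread along the links of a network. On vertex-transitive networks they found over-investments when little information is shared, for instance on large rings, and under-investments when much is shared. They conjectured that the same forces operate on other networks, and supported this view with a study of stars.

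A second line of work treats the network as a policy instrument. Cerdeiro *et al.* [6] showed that a designer who builds the whole network can curb over-protection by fragmenting it and sacrificing some nodes. Janus *et al.* [11] added malicious nodes to their model. The idea of using the topology to steer the attack comes from this work, and deliberately weak targets appear already in [5]. In our setting the network is given, nothing may be removed from it, and the intervention must stay bounded as the network grows.

Our results show how far the over-investment prediction of [7] extends. Call a network *sparse* if each agent expects to hold a bounded number of documents. Throughout, the transmission probability $p\in(0,1)$ is fixed, $\alpha\ge1$ scales the cost of security, and $\omega\ge1$ scales the cost of targeting.

1. On a sparse vertex-transitive network, every equilibrium, pure or mixed, has social cost of order $n$. This remains true after adding links, as long as they create at most a fixed fraction of $\omega$ additional copies of documents in expectation (Theorem 1).
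2. In any sparse network, a clique of large constant size ends the arms race, wherever it is placed. There is a unique pure equilibrium, it has bounded social cost, and no agent over-invests in it. For $\alpha>1$ it is also unique among mixed equilibria (Theorem 2).
3. On large sparse vertex-transitive networks, where each agent expects $D$ documents, the number of links needed to end the race is asymptotic to $\sqrt\omega/(pD)$ as $\omega\to\infty$. The lower bound covers every placement of the links and every equilibrium (Theorem 3).
4. For $\alpha>1$, every vertex-transitive network, sparse or not, can be given a bounded number of links after which all equilibria are within a constant factor of the social optimum (Theorem 4).

Section 2 recalls the game, and Section 3 estimates how new links affect dissemination. Section 4 derives equilibrium conditions, which Section 5 uses to obtain the main results. Sections 6 and 7 discuss their meaning and their limits. The longer proofs are in the Appendix.

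## 2 Shared information and security game

We use the model of [7] without change. There are $n$ agents, who form the node set $V$ of a simple undirected network $\mathcal G$.

**Dissemination model.** Each agent owns one document. For each document, every link is *open* independently with probability $p\in(0,1)$, and the document reaches all agents joined to its owner by an open path. Let $\mathcal C_i$ be the open cluster of $i$, and put
$$P_{ij}=\Pr\{j\in\mathcal C_i\},\qquad D_i=\sum_jP_{ij},\qquad D_{\max}=\max_iD_i .$$
The matrix $P$ is symmetric, so $D_i$ is the expected number of documents held by $i$.

**Defense model.** Agent $i$ chooses an investment $q_i\in[0,1]$ and pays $\alpha q_i^2/2$, where $\alpha\ge1$. An attack on her succeeds with probability $r_i=1-q_i$. Her *value* as a target is $y_i=r_iD_i$.

**Attack model.** The attacker observes $\mathbf q$ and chooses the probability vector $\mathbf a$ that maximizes $\sum_i(a_iy_i-\omega a_i^2/2)$, where $\omega\ge1$. Thus $\mathbf a$ is the Euclidean projection of $\mathbf y/\omega$ onto the simplex. By [7, Proposition 3],
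$$a_i=\frac{(y_i-\tau)_+}{\omega},\qquad\text{where $\tau$ is the unique solution of}\quad\sum_j(y_j-\tau)_+=\omega. \tag{1}$$
In particular, $\tau\ge y_i-\omega$ for every $i$. We write
$$S=\{j:y_j>\tau\},\qquad \bar S=\{j:y_j\ge\tau\},\qquad m=|\bar S| .$$

**Problem summary.** Agent $i$ minimizes the probability that her document is stolen plus her expense,
$$L_i=\sum_ja_jr_jP_{ij}+\frac\alpha2q_i^2 . \tag{2}$$
The reward in [7] is $1-L_i$. The *social cost* is
$$C=\sum_iL_i=\sum_ja_jy_j+\frac\alpha2\sum_jq_j^2, \tag{3}$$
and a *social optimum* is a minimizer of $C$.

By an *equilibrium* we mean a Nash equilibrium among the agents, pure or mixed, where the attacker responds to the realized investments. Its cost is the expectation of $C$. An equilibrium always exists, because games with compact strategy intervals and continuous payoffs have mixed equilibria [8]. An investment is *played* if it lies in the support of the agent's strategy, and a profile is played if all its entries are. An agent *invests* if she plays some positive investment.

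Two benchmarks will be useful. Against a uniformly random attack, every agent's equilibrium investment is $1/(\alpha n)$ [7, Theorem 1]. Against a strategic attack on a vertex-transitive network, where all $D_i$ equal a common value $D$, the socially optimal investment is $D/(\alpha n)$ [7, Theorem 3].

## 3 Dissemination after adding links

**Definition 1 (Sparse networks and extensions).** A network is *$d$-sparse* if $D_i\le d$ for all $i$. An *extension* of $\mathcal G_0$ is a network $\mathcal G$ obtained from it by adding links. It is a *star extension* with center $h$ if all new links contain $h$.

Quantities with superscript $0$ refer to $\mathcal G_0$, and those without refer to $\mathcal G$. When $\mathcal G_0$ is vertex-transitive, $D$ denotes the common value of the $D_i^0$, and the *excess* of the extension is
$$X=\sum_i(D_i-D).$$
Each term is nonnegative, and $X$ is the expected number of additional copies of documents.

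**Example 1 (Ring).** A ring has $D<\frac{1+p}{1-p}$, and $D$ tends to this bound as $n\to\infty$ [7, Example 2]. So for each $p$, all rings are $d$-sparse with the same $d$.

We use two classical facts about increasing events $E,F$ in percolation. Harris' inequality [9] states that $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$. The BK inequality [4] states that $E$ and $F$ are witnessed by disjoint sets of open links with probability at most $\Pr(E)\Pr(F)$.

**Proposition 1 (Basic inequalities).**

(a) *In every network, $D_j\ge P_{ij}D_i$.*

(b) *In a $d$-sparse network, every node has at most $d/p-1$ neighbors, and $\mathbb E|\mathcal C_i|^2\le d^3$.*

(c) *In a star extension of a vertex-transitive network with center $h$, at most $D_h^2/(t-D)$ agents have $D_j\ge t$, for any $t>D$.*

*Proof.* For (a), sum Harris' inequality $P_{jl}\ge P_{ji}P_{il}$ over $l$.

The degree bound follows from $D_i\ge1+p\deg(i)$. The moment bound is the tree-graph inequality of [2]. If $j,l\in\mathcal C_i$, then some node $u$ has link-disjoint open paths to $i$, $j$ and $l$, so $\mathbb E|\mathcal C_i|^2\le\sum_{u,j,l}P_{iu}P_{uj}P_{ul}\le d^3$.

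For (c), a path that avoids $h$ uses only old links, so BK gives $P_{jl}\le P^0_{jl}+P_{jh}P_{hl}$. Hence $D_j-D\le P_{jh}D_h$, and these bounds sum to $D_h^2$. ∎

The next two propositions are proved in Appendix A. The first limits the effect of $k$ links, and the second shows that a star achieves a comparable effect at its center.

**Proposition 2 (Effect of $k$ links).** *Every extension of a vertex-transitive network by $k$ links satisfies*
$$D_{\max}\le(1+pk)D,\qquad \sqrt X\le pkD+3\sqrt{kD^3}.$$

**Proposition 3 (A well-placed star).** *For every $p$ and $k\geq1$ there is $c_0>0$ such that every vertex-transitive network with $D\le c_0n$ has a star extension by $k$ links with $D_h\ge pkD/4$.*

## 4 Incentives under strategic attacks

The loss (2) has kinks where the set of attacked agents changes, so we work with one-sided derivatives. For $S\cup\{i\}\subseteq T\subseteq\bar S$, define
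$$g_i(T)=a_i+\frac{D_i}{\omega}\Big(r_i-\frac1{|T|}\sum_{j\in T}P_{ij}r_j\Big). \tag{4}$$
Since $y_j=\tau+\omega a_j$ on $T$ and $\sum_{j\in T}a_j=1$, we also have
$$g_i(T)=2a_i-\frac1{|T|}+\frac1{\omega|T|}\sum_{j\in T}(D_j-D_iP_{ij})\,r_j . \tag{5}$$
Let $g_i^+=g_i(\bar S)$ if $i\in S$, and $g_i^+=0$ otherwise. Let $g_i^-=g_i(S\cup\{i\})$ if $i\in\bar S$, and $g_i^-=0$ otherwise. By (4), (5) and Proposition 1(a),
$$-1\le g_i^\pm\le a_i+y_i/\omega . \tag{6}$$

**Proposition 4 (First-order conditions).** *If agent $i$ plays $x$ in an equilibrium, then*
$$\mathbb E\,g_i^+(x,\mathbf q_{-i})\le\alpha x\le\mathbb E\,g_i^-(x,\mathbf q_{-i}). \tag{7}$$

*Proof.* Let $H_i=\sum_ja_jr_jP_{ij}$. Suppose that $y_i$ decreases by a small amount $t$. If $i\notin S$, then $H_i$ does not change. If $i\in S$, then by (1) the level $\tau$ decreases by $t/m$. Each $a_j$ with $j\in\bar S\setminus\{i\}$ gains $t/(\omega m)$, and $a_i$ loses the total. Hence the right derivative of $H_i$ in $q_i$ is $-g_i^+$.

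If $y_i$ increases and $i\in\bar S$, the same computation applies with $S\cup\{i\}$ in place of $\bar S$. If $i\notin\bar S$, then $H_i$ does not change. So the left derivative is $-g_i^-$.

The function $H_i$ is Lipschitz. Therefore every played investment minimizes the expected loss, and one-sided derivatives commute with the expectation. This gives the first inequality for $x<1$ and the second for $x>0$. For $x=1$, (6) gives $g_i^+\le1\le\alpha$. For $x=0$, (4) gives $g_i^-\ge0$. ∎

**Proposition 5 (General bounds).** *Let $\bar q=\sqrt{2\alpha-1}/\alpha$, which is less than $1$ when $\alpha>1$. In every equilibrium:*

(a) *each agent's expected loss is at most $1$;*

(b) *no played investment exceeds $\bar q$;*

(c) *if $\tau\ge t$ at all played profiles, then no agent with $D_j<t$ invests.*

*Moreover,* (d) *every profile satisfies $C\ge\frac1{2n}\sum_jD_j$.*

*Proof.* Investing nothing gives a loss of at most $1$, which proves (a).

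For (b), note that $\bar q\geq1/\alpha$, and let $i$ lower her investment from a played $x>1/\alpha$ to $1/\alpha$. No $a_j$ with $j\ne i$ increases, so $H_i$ increases by at most $1-1/\alpha$. Thus $\alpha x^2/2\le1/(2\alpha)+1-1/\alpha$, that is, $x\le\bar q$.

In (c), agent $j$ is never in $\bar S$, so $g_j^-=0$ and (7) applies.

For (d), $a_j$ is nondecreasing in $y_j$, so $\sum_ja_jy_j\ge\frac1n\sum_jy_j$. Since $D_j\le\alpha n$,
$$\frac{D_j}n(1-q_j)+\frac\alpha2q_j^2\ \ge\ \frac{D_j}n-\frac{D_j^2}{2\alpha n^2}\ \ge\ \frac{D_j}{2n}.$$
Summing over $j$ completes the proof. ∎

**Remark 1 (Why mixed equilibria are included).** Theorem 4 of [7] states that on vertex-transitive networks the common investment
$$\frac{(n-D)D+\omega}{(n-D)D+\alpha n\omega}$$
is an equilibrium. This needs a restriction on the parameters, because the rewards are only piecewise concave. On rings with $p=0.9$, $\alpha=10$ and $\omega=1$, the expression tends to $19/29$, whereas $\bar q<0.44$. We therefore do not use that theorem, and prove our lower bounds for all equilibria.

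## 5 Security after adding links

### 5.1 When the arms race persists

**Theorem 1 (Lower bound on investments).** *Let $\mathcal G$ be a vertex-transitive network, or an extension of one with excess $X<\omega$. In every equilibrium, every played investment is at least*
$$\min\Big\{\frac{D}{D+\alpha\omega},\ \frac{1-X/\omega}{\alpha D_{\max}}\Big\}. \tag{8}$$
*If $\mathcal G$ has maximum degree $\Delta$ and $\kappa=(1-p)^\Delta$, it is also at least $\min\{1/\alpha,\ \kappa D/(\kappa D+2\alpha\omega)\}$.*

*Proof.* Let $x$ be the smallest investment played by anyone, and let $i$ play it. At any played profile with $q_i=x$ we have $r_j\le r_i$ for all $j$, and hence $y_j\le r_iD_j\le y_i+(D_j-D)$. By (1),
$$\omega=\sum_{j\in S}(y_j-\tau)\le|S|(y_i-\tau)+X .$$
So $i\in S$ and $a_i\ge(1-X/\omega)/m$.

Put $u=\frac1m\sum_{j\in\bar S}P_{ij}$. Then $u\in[0,1]$ and $1/m\ge u/D_{\max}$, so (4) gives
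$$g_i^+\ge u\,\frac{1-X/\omega}{D_{\max}}+(1-u)\,\frac{(1-x)D}{\omega}.$$
By (7), $\alpha x$ is at least the smaller of the two fractions. This proves (8).

For the last claim, $g_i^+=1$ if $m=1$. If $m\ge2$, then $1-u\ge\kappa/2$, because $P_{ij}\le1-\kappa$ for $j\ne i$. Hence $\alpha x\ge\min\{1,\kappa(1-x)D/(2\omega)\}$. ∎

On $d$-sparse vertex-transitive networks, (8) is bounded away from zero uniformly in $n$, while the optimal investment is at most $d/(\alpha n)$. So for large $n$ all agents over-invest, and every equilibrium has cost of order $n$. This confirms the qualitative prediction of [7] for these networks.

### 5.2 When the arms race ends

The next result requires no symmetry.

**Theorem 2 (A clique ends the arms race).** *Fix $p\in(0,1)$ and $\alpha,\omega,d\ge1$. There are constants $K_0$ and $c>0$, depending only on these parameters, with the following property. Let $\mathcal G_0$ be any $d$-sparse network, let $Q$ be any set of $K\ge K_0$ agents, and form $\mathcal G$ by adding all missing links within $Q$.*

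1. *The game on $\mathcal G$ has exactly one pure equilibrium $\mathbf q^N$. If $\alpha>1$, it has no other equilibrium.*
2. *For $j\notin Q$ we have $q^N_j=0$, and for $i\in Q$ we have $|q_i^N-\frac1{\alpha K}|\le e^{-cK}$. The cost of $\mathbf q^N$ is at most $Kd+1$.*
3. *Every social optimum $\mathbf q^O$ on $\mathcal G$ satisfies $q_i^O\ge c>q_i^N$ for all $i\in Q$. So the members of $Q$ under-invest, and no agent over-invests.*

The proof is in Appendix B. Members of the clique are the most valuable targets, and each of them almost certainly holds the documents of the others. A member therefore gains almost nothing by diverting the attack to another member. The clique stays weakly protected and draws the whole attack. Most of the proof serves to exclude equilibria in which the members join the race against the rest of the network.

**Corollary 1 (Largest possible gain).** *Fix $p,\alpha,\omega,d$. Every sufficiently large $d$-sparse vertex-transitive network has an extension by $O(1)$ links whose unique pure equilibrium is cheaper, by a factor $\Omega(n)$, than every equilibrium of the original network. The costs of two equilibria on networks with $n$ nodes never differ by a factor greater than $2n$.*

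*Proof.* Combine Theorems 1 and 2. By Proposition 5(a) and (d), every equilibrium cost lies in $[1/2,n]$. ∎

For some parameters a single link is enough.

**Example 2 (Ring, continued).** Let $p=0.9$, $\alpha=10$ and $\omega=1$, so that $D<19$. By (8), every played investment on the ring is at least $1/190$.

Now link a node $h$ to a node $h'$ at maximum distance from it. Counting nodes near $h$ and near $h'$ gives $\liminf_nD_h\ge19(1+p)=36.1$, and Proposition 2 gives $D_{\max}\le36.1$. For large $n$, Proposition 5(b) shows that $\tau\ge0.56\cdot36-1=19.16$ at all played profiles. By Propositions 1(c) and 5(c), the number of agents who invest is bounded independently of $n$. So one chord reduces the cost of every equilibrium from order $n$ to order $1$.

When targeting is expensive, the attack is spread more widely and more links are needed. In this regime we can determine their number.

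**Theorem 3 (Sharp threshold for the number of links).** *Fix $p,\varepsilon\in(0,1)$ and $d\ge1$. There are constants $\omega_0$ and $A$ such that the following holds for all $\omega\ge\omega_0$, all $\alpha\ge1$, and all vertex-transitive networks with $D\le d$ and $n\ge\omega$. Put*
$$k^*=\frac{\sqrt\omega}{pD}.$$

1. *On every extension by at most $(1-\varepsilon)k^*$ links, in every equilibrium, every played investment is at least $D/(D+\alpha\omega)$.*
2. *There is a star extension by at most $(1+\varepsilon)k^*$ links on which, in every equilibrium, at most $A\sqrt\omega$ agents invest and the cost is at most $4\sqrt\omega$.*

The proof is in Appendix C. The level $D/(D+\alpha\omega)$ is the limit as $n\to\infty$ of the investment computed in [7] for the unmodified network. Below the threshold, the new links cannot bring even one agent under this level. Above it, the number of agents who invest does not grow with $n$.

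Our last result drops sparsity.

**Theorem 4 (Bounded price of anarchy).** *Fix $p\in(0,1)$, $\alpha>1$ and $\omega\ge1$, and let*
$$k=\Big\lceil\frac{4(\omega+2)}{p(1-\bar q)}\Big\rceil .$$
*There is a constant $A'$ such that every vertex-transitive network has an extension by at most $k$ links, possibly none, on which every equilibrium costs at most $A'D$. Every profile on the original network or on any extension costs at least $D/2$.*

*Proof.* The last claim follows from Proposition 5(d). Take $c_0$ from Proposition 3. If $D>c_0n$, add no links: every equilibrium costs at most $n<D/c_0$.

Otherwise use the star of Proposition 3. At every played profile,
$$\tau\ge(1-\bar q)D_h-\omega\ge(\omega+2)D-\omega\ge2D .$$
By Propositions 1(c), 2 and 5(c), at most $D_h^2/D\le(1+pk)^2D$ agents invest. Each spends at most $1$ in expectation. The first sum on the right of (3) is at most $D_{\max}\le(1+pk)D$. ∎

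For comparison, the last bound of Theorem 1 shows that on an unmodified vertex-transitive network of bounded degree, every equilibrium costs $\Theta(n/D)$ times the optimum.

## 6 Discussion

Our results limit the extension of [7] to general networks in three ways.

1. *Little sharing does not imply over-investment.* In Theorem 2, every agent expects to hold at most $Kd$ documents, a vanishing fraction of the total when $K$ is fixed and $n$ grows. Yet no agent over-invests.
2. *A strategic attacker need not raise individual investments.* Theorem 5 of [7] states that, on vertex-transitive networks, each agent invests at least as much against a strategic attack as against a random one. In Theorem 2, all but $K$ agents invest $0$ instead of $1/(\alpha n)$.
3. *Approximate homogeneity is not enough.* A bounded number of links changes the average of the $D_i$ in a sparse network by only $O(1/n)$. The hypothesis that preserves the arms race in Theorem 1 concerns the total excess, not its average.

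For fixed investments and a fixed attack vector, new links can only make theft more likely. The gain in Corollary 1 is a saving on security expenses, and it does not mean that fewer documents are stolen.

The size $K_0$ depends on $p$. Our results are therefore compatible with over-investments on a fixed network as $p\to0$.

## 7 Conclusion

In the game of [7], the arms race occurs in every equilibrium of a large sparse vertex-transitive network, but a bounded number of links can end it. When targeting is costly, we have determined this number asymptotically.

Some questions remain. For $\alpha=1$, Theorem 2 does not exclude additional mixed equilibria, and Theorem 4 does not apply. We have not optimized $K_0$, and we do not know the least number of links needed when $\omega$ is small.

## Appendix A. Dissemination on extended networks

We call the open clusters of $\mathcal G_0$ *old clusters*.

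### Proof of Proposition 2

We test the $k$ new links one at a time, while maintaining a set of *revealed* nodes, initially empty. Step $t$ has two parts.

- If no untested new link has a revealed endpoint, choose an endpoint of an untested new link and reveal its old cluster. Call this cluster a *root*.
- Test an untested new link that has a revealed endpoint. If it is open and its other endpoint is unrevealed, reveal the old cluster of that endpoint and let $\xi_t$ be its size. Otherwise let $\xi_t=0$.

Given the past, the tested link is open with probability $p$. The old cluster of an unrevealed node is distributed as its cluster in the subnetwork of $\mathcal G_0$ induced by the unrevealed nodes, so it is dominated by an unconditioned old cluster. Hence $\mathbb E[\xi_t\mid\text{past}]\le pD$, and $\mathbb E\xi_t^2\le pD^3$ by Proposition 1(b). For $Z=\sum_t\xi_t$ we obtain
$$\mathbb EZ\le pkD,\qquad \mathbb EZ^2\le(pkD)^2+pkD^3 .$$

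Just before a root is chosen, and at the end, the revealed set is a union of clusters of $\mathcal G$. So each cluster of $\mathcal G$ that is not an old cluster consists of exactly one root and of old clusters counted in $Z$.

Let $Y$ be the largest size of an old cluster containing an endpoint of a new link. Then $\mathbb EY^2\le2kD^3$. The new links increase the sum of the squared cluster sizes by at most $2YZ+Z^2$, and the expected increase is $X$. Therefore
$$\sqrt X\le\sqrt{\mathbb E(Y+Z)^2}\le\sqrt{2kD^3}+pkD+\sqrt{pkD^3}\le pkD+3\sqrt{kD^3}.$$

To bound $D_i$, run the same procedure with the old cluster of $i$ as the first root. Then $|\mathcal C_i|\le|\mathcal C^0_i|+Z$, so $D_i\le D+pkD$. ∎

### Proof of Proposition 3

Put $s=n/(8pk)$ and fix a node $h$. Let $V'$ be the set of nodes other than $h$ and its neighbors. We have $n\ge1/c_0$, and $|V'|\ge n-D/p$ by Proposition 1(b). So for small $c_0$ we have $s\ge1$ and $|V'|\ge\max\{k,n/2+1\}$.

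We first show that large clusters contribute little to $D$, using the tree-splitting argument of Hutchcroft [10]. If $|\mathcal C^0_v|\ge4s$, then a spanning tree of this cluster has $e\ge3s\ge3$ links. Each branch at a centroid of the tree has at most $(e+1)/2\le2e/3$ links. The branches can thus be grouped into two link-disjoint subtrees with at least $e/3\ge s$ links each, one of which contains $v$. By the BK and Markov inequalities,
$$\Pr\{|\mathcal C^0_v|\ge4s\}\le\Pr\{|\mathcal C^0_v|\ge s\}\,\Pr\{\max_u|\mathcal C^0_u|\ge s\}\le\frac Ds\cdot\frac{nD}{s^2}.$$
Consequently, for small $c_0$,
$$\mu:=\mathbb E\big[|\mathcal C^0_v|\,\mathbf 1\{|\mathcal C^0_v|<4s\}\big]\ge D\big(1-(8pk)^3D/n\big)\ge D/2 .$$

Link $h$ to distinct nodes $v_1,\dots,v_k$ chosen uniformly at random from $V'$. Let $U_t=\mathcal C^0_{v_t}$ if the link $hv_t$ is open and $|\mathcal C^0_{v_t}|<4s$, and let $U_t=\emptyset$ otherwise. Then $\mathbb E|U_t|=p\mu$. For $t\ne t'$, the sets $U_t$ and $U_{t'}$ meet only if $v_{t'}\in\mathcal C^0_{v_t}$, so
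$$\mathbb E|U_t\cap U_{t'}|\le p^2\mu\,\frac{4s}{n/2}=\frac{p\mu}k .$$
All $U_t$ lie in $\mathcal C_h$. By inclusion–exclusion, the average of $D_h$ over the choice of nodes is at least
$$kp\mu-\binom k2\frac{p\mu}k\ge\frac{kp\mu}2\ge\frac{pkD}4 .$$
Some choice attains at least this average. ∎

## Appendix B. Proof of Theorem 2

Call the agents in $Q$ *members* and the others *outsiders*. Asymptotic notation refers to $K\to\infty$, uniformly in $n$, $\mathcal G_0$ and $Q$, and we take $K$ large throughout. The proof has five steps.

1. We estimate dissemination and marginal incentives.
2. We show that in every pure equilibrium all members have high values.
3. We show the same for mixed equilibria when $\alpha>1$.
4. We show that exactly one equilibrium has this property.
5. We compare it with the social optimum.

**Step 1.** Let $\theta_j$ be the probability that $j$ is joined to $Q$ by an open path, so $\theta_j=1$ for members. This event depends only on links that are not inside $Q$, all of which belong to $\mathcal G_0$. Put $M=\sum_j\theta_j$, so that $K\le M\le Kd$. By the degree bound, every outsider has $\theta_j\le\theta:=1-(1-p)^{d/p}<1$.

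Let $\nu$ be the probability that the open links inside $Q$ fail to connect $Q$. Considering paths of length two gives $\nu\le K(1-p^2)^{K-2}$. Put
$$M'=(1-\nu)M,\qquad\delta=2\nu M .$$
Both $\nu$ and $\delta$ are exponentially small in $K$.

Harris' inequality and independence give $P_{jl}\ge(1-\nu)\theta_j\theta_l$. For a member $j$ we have $P_{jl}\le\theta_l$. For an outsider $j$, a path to $l$ either avoids $Q$ or contains link-disjoint paths from $j$ to $Q$ and from $l$ to $Q$. By BK,
$$P_{jl}\le P^0_{jl}+\theta_j\theta_l . \tag{9}$$
Summing these bounds over $l$ gives, for all $j$,
$$\theta_jM'\le D_j\le\theta_jM+d\,\mathbf 1\{j\notin Q\}. \tag{10}$$

Let $\rho=(1+\theta)/2$ and $\eta=(1-\rho)/2$. Members have $M'\le D_i\le M$, and outsiders have $D_j\le\rho M'$. Call a member $i$ *exposed* if $y_i\ge(1-\eta)M'$. This holds whenever $q_i\le\eta$. Since $(1-\eta)M'-\omega>\rho M'$,
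$$\text{if some member is exposed, then }\bar S\subseteq Q. \tag{11}$$

For a member $i$ we have $D_iP_{ij}\ge(1-\nu)^2\theta_jM$. With (10) and Proposition 1(a), this gives
$$0\le D_j-D_iP_{ij}\le\delta+d\,\mathbf 1\{j\notin Q\}. \tag{12}$$
So by (5), taking an empty maximum to be zero,
$$g_i^-\le2a_i+\delta+d\max_{j\in S\setminus Q}r_j\qquad(i\in Q). \tag{13}$$

Now let $j\in S$ be an outsider with $r_j>0$, and put $t_j=D_j/M'\le\rho$. By (9) and the bound $\theta_l\le D_l/M'$,
$$\sum_{l\in\bar S}P_{jl}r_l\le d+\frac{t_j}{M'}\sum_{l\in\bar S}y_l=d+\frac{t_j}{M'}(m\tau+\omega).$$
Substituting in (4) and using $\tau<y_j$ gives
$$g_j^+\ge\frac{y_j}\omega\Big(1-t_j^2-\frac d{mr_j}\Big)-\frac1m . \tag{14}$$

**Step 2.** *In a pure equilibrium, all members are exposed.*

Let $i$ be a member of smallest value, so that $a_i\le1/K$. It suffices to show that $q_i\le\eta$. Suppose not. Then $g_i^->\eta$ by (7), so $i\in\bar S$. Hence $Q\subseteq\bar S$ and $m\ge K$. By (13), some outsider $j\in S$ has $r_j\ge\eta/(2d)$.

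By (7) and (14),
$$\alpha\ge\alpha q_j\ge\frac{y_j}{\omega}\big(1-t_j^2-o(1)\big)-o(1).$$
Since $t_j\le\rho$, this forces $y_j=O(1)$. Then $D_j=y_j/r_j=O(1)$ and $t_j=o(1)$. The same inequality now gives $\alpha q_j\ge y_j/\omega-o(1)$.

We also have $y_i=\tau+\omega a_i\le y_j+\omega/K$. By (6) and (7),
$$\alpha q_i\le\frac1K+\frac{y_i}\omega\le\alpha q_j+o(1)\le\alpha\Big(1-\frac\eta{2d}\Big)+o(1).$$
But $y_i=O(1)$ and $D_i\ge M'$ imply $q_i=1-o(1)$, a contradiction.

**Step 3.** *If $\alpha>1$, then in every equilibrium all members are exposed at all played profiles.*

By Proposition 5(b), every played profile has $r_l\ge r_0:=1-\bar q>0$ for all $l$, and hence $\tau\ge r_0M'-\omega$. Fix a constant $m_0$ with $d/(m_0r_0)\le(1-\rho^2)/2$. For an outsider $j$, let $B_j$ be the event that $j\in S$ and $m\ge m_0$.

On $B_j$, (14) gives $g_j^+\ge c_1K$ for a constant $c_1>0$. Elsewhere $g_j^+\ge-1$. So (7) yields
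$$\Pr\{B_j\mid q_j\}\le\beta:=\frac{\alpha+1}{c_1K}. \tag{15}$$

We claim that $B=\bigcup_{j\notin Q}B_j$ satisfies
$$\Pr(B)\le\frac1K+(\ln K+1)\beta=O\Big(\frac{\ln K}K\Big), \tag{16}$$
however many outsiders there are. If there are at most $\ln K$, a union bound suffices. Otherwise there is a number $t$ with
$$\sum_{j\notin Q}\Pr\{y_j>t\}\le\ln K\le\sum_{j\notin Q}\Pr\{y_j\ge t\}.$$
By changing strict inequalities to weak ones for one outsider at a time, we obtain events $E_j$, each equal to $\{y_j>t\}$ or $\{y_j\ge t\}$, such that
$$\ln K\le\sum_{j\notin Q}\Pr(E_j)\le\ln K+1.$$
The events $E_j$ are independent, so the probability that none occurs is at most $1/K$. If one occurs, then $E_j$ occurs for some outsider $j$ whose value is largest among outsiders. On $B$, that outsider belongs to $S$, so $B_j$ occurs too. Finally, $\Pr(E_j\cap B_j)\le\beta\Pr(E_j)$ by (15). Summing over $j$ proves (16).

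Next, average (7) over each member's strategy and sum over members. The last term of (13) is needed only when $i\in\bar S$ and $S\not\subseteq Q$. In that case either $m<m_0$ or $B$ occurs. Therefore
$$\alpha\sum_{i\in Q}\mathbb Eq_i\le2+K\delta+d\big(m_0+K\Pr(B)\big)=O(\ln K). \tag{17}$$

Choose a member $i$ and a played investment $x$ that give the smallest value played by any member. When $i$ plays $x$, we have $a_i\le1/K$. By (17), some other member $i'$ has $\mathbb Eq_{i'}=o(1)$. By Markov's inequality, $i'$ is exposed with probability $1-o(1)$, independently of $q_i$. Now (7), (11) and (13) give $\alpha x\le2/K+\delta+o(1)$. So $x\le\eta$, and the claim follows from the choice of $i$ and $x$.

**Step 4.** Consider the auxiliary game in which only the members play and only they can be attacked, with the same numbers $D_i$ and $P_{ij}$. Formulas (1) and (4)–(7) hold for this game with $V$ replaced by $Q$.

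Suppose that all members are exposed at all profiles played under some strategies. After any unilateral deviation, some member is still exposed, so by (11) the attack is the same as in the auxiliary game. These strategies therefore form an equilibrium of the full game if and only if the outsiders invest nothing and the members play an equilibrium of the auxiliary game.

The auxiliary game has an equilibrium by [8]. Take any one.

- Let $i$ play an investment $x$ giving the largest played value. Then $a_i\ge1/m\ge1/K$, so (5) and (12) give $g_i^+\ge1/K$. Hence $x\ge1/(\alpha K)$.
- Let $i$ play an investment $x$ giving the smallest played value. Then $a_i\le1/K$. Since $|T|\le K$ in (5), we get $g_i^-\le1/K+\delta$ from (12). Hence $x\le1/(\alpha K)+\delta$.

All played values thus lie in the interval
$$\Big[M'\Big(1-\frac1{\alpha K}-\delta\Big),\ M\Big(1-\frac1{\alpha K}\Big)\Big]. \tag{18}$$
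In particular, all members are exposed. The interval has length at most $M(\nu+\delta)<\omega/K$. Since $\tau\le\max_iy_i-\omega/K$, we have $S=Q$ at all played profiles.

Let $\bar y$ be the average value of the members. Then $a_i=1/K+(y_i-\bar y)/\omega$, and (5) becomes
$$g_i^+=g_i^-=\frac1K+\frac2\omega(y_i-\bar y)+\frac1{\omega K}\sum_{j\in Q}e_{ij}y_j,$$
where $e_{ij}=1-D_iP_{ij}/D_j\in[0,\delta/M']$. This expression is nondecreasing in $y_i$, while $\alpha q_i$ is strictly decreasing in $y_i$. By (7), each member plays only one investment, so the equilibrium is pure.

Suppose that the value vectors of two equilibria differ by $\mathbf u\ne0$. After exchanging them if necessary, choose $i$ with $u_i=\max_j|u_j|$. Subtracting the two equations $\alpha q_i=g_i^\pm$ gives
$$-\frac{\alpha u_i}{D_i}=\frac2\omega(u_i-\bar u)+\frac1{\omega K}\sum_{j\in Q}e_{ij}u_j\ge-\frac{\delta u_i}{M'} .$$
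This implies $\alpha\le\delta/(1-\nu)<1$, a contradiction. So the auxiliary game has exactly one equilibrium. Together with Steps 2 and 3, this proves item 1.

From (18) and $M'\le D_i\le M$ we get $|q_i^N-1/(\alpha K)|\le2\nu+\delta$. The cost is at most $M+\frac{\alpha K}2\big(\frac2{\alpha K}\big)^2\le Kd+1$. This proves item 2.

**Step 5.** Let $s=\min\{1-\rho,1/\alpha\}$. If the members invest $s$ and the outsiders nothing, then all values are at most $(1-s)M$. This profile costs at most
$$(1-s)M+\alpha Ks^2/2\le(1-s/2)M.$$
On the other hand, for every profile and every member $i$,
$$C\ge\sum_ja_jy_j\ge\tau\ge(1-q_i)M'-\omega .$$
Hence every social optimum has $q_i^O\ge s/2-o(1)$ for all $i\in Q$. Since $q_i^N=o(1)$, item 3 follows. ∎

## Appendix C. Proof of Theorem 3

All constants depend only on $p,\varepsilon,d$, and we take $\omega$ large.

**Item 1.** Let $k\le(1-\varepsilon)k^*$ links be added. Proposition 2 gives $D_{\max}\le d+\sqrt\omega$ and
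$$\sqrt X\le(1-\varepsilon)\sqrt\omega+O(\omega^{1/4}),$$
so $X\le(1-\varepsilon)\omega$. The second term in (8) is then at least
$$\frac{\varepsilon}{\alpha(d+\sqrt\omega)}\ge\frac d{\alpha\omega}\ge\frac D{D+\alpha\omega},$$
and Theorem 1 gives the claim.

**Item 2.** Let $k=\lfloor(1+\varepsilon)k^*\rfloor$, and fix an integer $R\ge4d^3/\varepsilon$. By the degree bound, balls of radius $2R$ in $\mathcal G_0$ contain at most a constant number $b$ of nodes. Since $k=O(\sqrt\omega)$ and $n\ge\omega$, we can greedily choose nodes $h,v_1,\dots,v_k$ at mutual distances greater than $2R$. Add the links $hv_1,\dots,hv_k$. Proposition 2 gives $D_{\max}\le3\sqrt\omega$.

Let $W$ be the union of the balls of radius $R$ in $\mathcal G_0$ around $v_1,\dots,v_k$. These balls are disjoint. If $\mathcal C^0_{v_t}$ leaves its ball, it has more than $R$ nodes. By Proposition 1(b), the sum of $P^0_{v_tj}$ over this ball is therefore at least $D-d^3/R\ge(1-\varepsilon/4)D$. Since $P_{hj}\ge pP^0_{v_tj}$,
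$$\sigma:=\sum_{j\in W}P_{hj}\ge(1-\varepsilon/4)\,pkD\ge(1+\varepsilon/4)\sqrt\omega .$$
By Proposition 1(a) and $D_h\ge\sigma$,
$$\sum_{j\in W}D_j\ge\sigma^2\ge(1+\varepsilon/2)\,\omega . \tag{19}$$

Equation (1) gives $\tau\ge-\omega/n\ge-1$ at every profile, so $a_i\le(y_i+1)/\omega$. By (6) and (7), every investment $x$ played in an equilibrium satisfies
$$\alpha x\le\frac{2D_{\max}+1}\omega\le\frac7{\sqrt\omega}. \tag{20}$$

From (19) and (20), $\sum_{j\in W}y_j\ge(1+\varepsilon/4)\omega$ at every played profile. Since $\omega\ge\sum_{j\in W}(y_j-\tau)$ and $|W|\le kb$, it follows that
$$\tau\ge\frac{\varepsilon\omega}{4kb}\ge c_2\sqrt\omega$$
for a constant $c_2>0$.

By Propositions 1(c) and 5(c), at most $9\omega/(c_2\sqrt\omega-d)\le A\sqrt\omega$ agents invest. By (20), their total expense is $O(\omega^{-1/2})$. The expected number of stolen documents is at most $D_{\max}\le3\sqrt\omega$, so the cost is at most $4\sqrt\omega$. ∎
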